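# A ONE-STEP PROOF OF A-STATIONARITY UNDER THE MPEC-ABADIE CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flegel and Kanzow showed that a local minimizer of a mathematical program with equilibrium constraints (MPEC) is A-stationary if it satisfies the MPEC-Abadie constraint qualification. The difficulty of this theorem lies in Farkas' lemma, which their proof quotes. We give a short proof that uses neither that lemma nor a substitute for it. The multipliers are written down as explicit functions of a direction, and the stationarity equation becomes Fermat's rule for a single piecewise quadratic function. A few more lines give the stronger known result that local minimizers are M-stationary under the MPEC-Guignard constraint qualification.

**Key Words.** Mathematical programs with equilibrium constraints, Abadie constraint qualification, A-stationarity, M-stationarity, Farkas' lemma.

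## 1 Introduction

We study the mathematical program with equilibrium constraints

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& G(z)\ge 0,\quad H(z)\ge 0,\quad G(z)^TH(z)=0,
\end{aligned}\tag{1}
$$

with continuously differentiable data $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^l$.

Local minimizers of (1) need not be Karush-Kuhn-Tucker points, so weaker optimality conditions are used. Flegel and Kanzow [6, Theorem 3.11] proved that A-stationarity is necessary under their Abadie-type constraint qualification, MPEC-ACQ. The conclusion was later strengthened to M-stationarity [11], and the hypothesis was weakened to a Guignard-type condition, MPEC-GCQ [7]. The simplest proof of these improvements known to us is Harder's [8]. Both [6] and [8] obtain their multipliers from Farkas' lemma.

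Here we prove the theorem of [6] directly. Two facts from calculus produce the multipliers: a continuous function attains its minimum on a closed ball, and the gradient vanishes at an interior minimizer. The proof combines two classical ideas. One is to read multipliers off a quadratic penalty [10, 3]. The other is the method by which Blum and Oettli [4] showed that a quadratic program attains a finite infimum. The theorems are known, and our contribution is the proof.

Section 2 collects the definitions. Section 3 contains the proof and its extension to M-stationarity. Section 4 compares it with earlier arguments, and Section 5 is a summary.

We write $\|\cdot\|$ for the Euclidean norm and $t_+:=\max\{t,0\}$. For an index set $\delta$, the vector $x_\delta$ consists of the components $x_i$ with $i\in\delta$. Gradients of $f,g_i,h_i,G_i,H_i$ are always taken at the point $z^*$ under consideration, and we omit this argument.

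## 2 Tangent Cones and Stationarity Concepts

Fix a feasible point $z^*$ of (1). Put $\mathcal I_g:=\{i\mid g_i(z^*)=0\}$ and

$$
\begin{aligned}
\alpha&:=\{i\mid G_i(z^*)=0<H_i(z^*)\},\\
\beta&:=\{i\mid G_i(z^*)=0=H_i(z^*)\},\\
\gamma&:=\{i\mid G_i(z^*)>0=H_i(z^*)\}.
\end{aligned}
$$

A *partition* of $\beta$ is a pair $(\beta_1,\beta_2)$ of disjoint, possibly empty, sets with union $\beta$.

The tangent cone $\mathcal T(z^*)$ consists of all limits $d=\lim (z^k-z^*)/t_k$ with $z^k$ feasible, $z^k\to z^*$ and $t_k\searrow0$. The MPEC-linearized cone $\mathcal T^{lin}_{\rm MPEC}(z^*)$ consists of all $d\in\mathbb R^n$ with

$$
\begin{aligned}
&\nabla g_i^Td\le0\quad(i\in\mathcal I_g), \qquad \nabla h_i^Td=0\quad(i=1,\dots,p),\\
&\nabla G_i^Td=0\quad(i\in\alpha), \qquad\ \nabla H_i^Td=0\quad(i\in\gamma),\\
&\nabla G_i^Td\ge0,\quad \nabla H_i^Td\ge0,\quad(\nabla G_i^Td)(\nabla H_i^Td)=0\quad(i\in\beta).
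\end{aligned}\tag{2}
$$

**Definition 2.1** *MPEC-ACQ holds in $z^*$ if $\mathcal T(z^*)=\mathcal T^{lin}_{\rm MPEC}(z^*)$. MPEC-GCQ holds in $z^*$ if these two cones have the same polar, where the polar of $K$ is $\{v\mid v^Td\le0\ \ \forall d\in K\}$.*

If $z^*$ is a local minimizer and $d\in\mathcal T(z^*)$, then $\nabla f^Td=\lim\,(f(z^k)-f(z^*))/t_k\ge0$. Under either constraint qualification, a local minimizer therefore satisfies

$$
\nabla f^Td\ge0\qquad\forall d\in\mathcal T^{lin}_{\rm MPEC}(z^*).\tag{3}
$$

**Definition 2.2** *The feasible point $z^*$ is weakly stationary if some $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$ satisfies*

$$
\nabla f+\sum_{i=1}^m\lambda_i^g\nabla g_i+\sum_{i=1}^p\lambda_i^h\nabla h_i-\sum_{i=1}^l\big[\lambda_i^G\nabla G_i+\lambda_i^H\nabla H_i\big]=0,\tag{4}
$$

$$
\lambda^g\ge0,\qquad g(z^*)^T\lambda^g=0,\qquad\lambda^G_\gamma=0,\qquad\lambda^H_\alpha=0.\tag{5}
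$$

*It is called*

- *A-stationary if $\lambda$ can be chosen so that, for each $i\in\beta$, $\lambda_i^G\ge0$ or $\lambda_i^H\ge0$;*
- *M-stationary if $\lambda$ can be chosen so that, for each $i\in\beta$, the numbers $\lambda_i^G,\lambda_i^H$ are both nonnegative or one of them is zero.*

## 3 Penalty Approach to Optimality Conditions

### 3.1 A-Stationarity

The following is [6, Theorem 3.11], together with the addition, noted there after the proof, that the signs on $\beta$ may be prescribed by any partition.

**Theorem 3.1** *Let $z^*$ be a local minimizer of (1) in which MPEC-ACQ holds, and let $(\beta_1,\beta_2)$ be a partition of $\beta$. Then some $\lambda$ satisfies (4), (5) and*

$$
\lambda^G_{\beta_2}\ge0,\qquad\lambda^H_{\beta_1}\ge0.\tag{6}
$$

*In particular, $z^*$ is A-stationary.*

**Proof.** For $d\in\mathbb R^n$, define $\lambda(d)$ by

$$
\begin{aligned}
\lambda_i^g&:=(\nabla g_i^Td)_+ &&(i\in\mathcal I_g), &\qquad \lambda_i^h&:=\nabla h_i^Td &&(i=1,\dots,p),\\
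\lambda_i^G&:=(-\nabla G_i^Td)_+ &&(i\in\beta_2), & \lambda_i^G&:=-\nabla G_i^Td &&(i\in\alpha\cup\beta_1),\\
\lambda_i^H&:=(-\nabla H_i^Td)_+ &&(i\in\beta_1), & \lambda_i^H&:=-\nabla H_i^Td &&(i\in\gamma\cup\beta_2),
\end{aligned}
$$

with all other components zero. Every $\lambda(d)$ satisfies (5) and (6). Since $\frac12t_+^2$ has derivative $t_+$, the gradient of

$$
\Phi(d):=\nabla f^Td+\tfrac12\|\lambda(d)\|^2
$$

is the left-hand side of (4) with $\lambda=\lambda(d)$. So it suffices to show that $\Phi$ has a local minimizer.

Suppose it has none. For $k=1,2,\dots$, let $d^k$ minimize $\Phi$ on the ball $\|d\|\le k$. Then $\|d^k\|=k$, and along a subsequence $d^k/k$ tends to a unit vector $u$. From $\Phi(d^k)\le\Phi(0)=0$ we get $\|\lambda(d^k)\|^2\le2k\|\nabla f\|$, and hence

$$
\lambda(u)=\lim\lambda(d^k)/k=0 .
$$

Thus $u$ satisfies (2), and $\nabla f^Tu\ge0$ by (3).

Each component of $\lambda(d)$ has the form $a^Td$ or $(a^Td)_+$ and vanishes at $u$. If $a^Tu=0$, it takes the same value at $d^k$ and $d^k-u$. Otherwise it has the second form and $a^Tu<0$, so $a^Td^k\to-\infty$ and it eventually vanishes at both points. For large $k$ in the subsequence, therefore,

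$$
\Phi(d^k-u)=\Phi(d^k)-\nabla f^Tu\le\Phi(d^k),\qquad \|d^k-u\|^2=k^2-2u^Td^k+1<k^2,
$$

where the last inequality holds because $u^Td^k/k\to1$. So $d^k-u$ minimizes $\Phi$ on the ball and lies in its interior. It is thus a local minimizer, a contradiction. $\square$

### 3.2 M-Stationarity

Minimizing over the partition as well gives the stronger theorem of [7].

**Theorem 3.2** *Let $z^*$ be a local minimizer of (1) in which MPEC-GCQ holds. Then $z^*$ is M-stationary.*

**Proof.** The preceding proof used the constraint qualification only through (3), so for each partition the function $\Phi$ has a local minimizer. This minimizer is global because $\Phi$ is convex. Choose a partition for which $\min\Phi$ is least, and let $d$ be a corresponding minimizer. Then $\lambda=\lambda(d)$ satisfies (4) and (5).

Let $i\in\beta_1$, and put $s:=\nabla G_i^Td$ and $t:=\nabla H_i^Td$, so that $(\lambda_i^G,\lambda_i^H)=(-s,(-t)_+)$. Moving $i$ to $\beta_2$ changes $2\Phi(d)$ by

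$$
\big[(-s)_+^2+t^2\big]-\big[s^2+(-t)_+^2\big]=t_+^2-s_+^2,
$$

which is nonnegative by the choice of the partition. If $s\le0$, both multipliers are nonnegative. If $s>0$, then $t>0$ and $\lambda_i^H=0$. The case $i\in\beta_2$ is symmetric. $\square$

## 4 Comparison with Earlier Proofs

Theorem 3.1 contains Farkas' lemma. Suppose that $c^Tz\ge0$ whenever $Az\le0$, and take $f(z)=c^Tz$, $g(z)=Az$ and $p=l=0$. The origin is a minimizer, and both cones in Definition 2.1 equal $\{d\mid Ad\le0\}$. The theorem then gives $c+A^T\lambda^g=0$ with $\lambda^g\ge0$.

Quoting Farkas' lemma therefore leaves the essential step to the reference. If that lemma is granted, the proof in [6] is short too, so the relevant comparison is between complete arguments.

The proof in [6] passes to one polyhedral piece of the linearized cone and encodes it in a matrix with nine blocks, replacing each equation by two inequalities. It then applies Farkas' lemma and reassembles the multipliers from the resulting vector. To make this complete, one must add a proof of the lemma. The usual choices are:

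- closedness of finitely generated cones, followed by a nearest-point argument (see [9] for a short version);
- a finite active set method [5];
- induction on the number of inequalities, with modified data in the inductive step [1].

The last of these is itself very short, and unlike our argument it works over any ordered field. The simplification in Section 3.1 is that one argument of about that size proves the whole theorem. It needs no auxiliary lemma, no induction and no conversion to standard form, and the sign conditions hold by the definition of $\lambda(d)$.

For M-stationarity, Harder [8] applies Farkas' lemma to every partition and forms the convex hull of the resulting multipliers. He then proves a separate lemma that finds an M-stationary multiplier in this hull by a max-min choice of norms. In Section 3.2, Farkas' lemma, the convex hull and the separate lemma are all absent. What remains is a comparison of $s_+$ with $t_+$.

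Several ideas in Section 3 come from earlier work:

- McShane [10] derived multiplier rules from quadratic penalties.
- Bertsekas and Ozdaglar [3] used functions of the form of $\Phi$ to study multipliers of least norm, in a setting where multipliers are assumed to exist.
- Minimizing over growing balls and stepping back along a limiting direction is the method of Blum and Oettli [4].
- Benko and Gfrerer [2] used an auxiliary quadratic program with disjunctive constraints to verify M-stationarity.
- Our choice of partition is a primal counterpart of Harder's max-min choice [8]. Indeed, $d^T\nabla\Phi(d)=0$ gives $\Phi(d)=-\frac12\|\lambda(d)\|^2$ at a minimizer, so we select the partition whose multiplier is longest.

## 5 Summary

At a local minimizer of (1) satisfying MPEC-ACQ or MPEC-GCQ, the function $\Phi$ attains its minimum for every partition of $\beta$. Each minimizer $d$ gives an A-stationary multiplier $\lambda(d)$ with the prescribed signs. For a partition with the least minimum value, this multiplier is M-stationary.
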